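# Optimal Budgets in Equilibrium Design for Concurrent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In *equilibrium design*, a principal attaches integer subsidies to the states of a concurrent mean-payoff game. The subsidies *strongly implement* a temporal specification if the resulting game has a pure Nash equilibrium and all such equilibria satisfy the specification. For GR(1) specifications and a given budget, this problem is known to be in $\Sigma_2^P$, and the least sufficient budget has been claimed to be computable within the polynomial hierarchy.

We show that the GR(1) problem with a given budget is NP-complete for every fixed number of players. The least budget behaves very differently. With finite-memory strategies, deciding whether any budget suffices is equivalent to Hilbert's tenth problem over $\mathbb Q$, already for two players and GR(1). Given the recently announced undecidability of that problem, the least budget has no computable bound. With unrestricted strategies, the least budget is computable for all LTL specifications. It is at most doubly exponential and can be that large, and deciding its existence is $\exists\mathbb R$-complete for GR(1) and every fixed number $n\ge2$ of players.

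## 1 Introduction

When the components of a concurrent system pursue their own interests, the equilibria of the system may violate its specification. Gutierrez, Najib, Perelli and Wooldridge [7] proposed to repair such systems with subsidies. A principal adds a fixed natural number to the weight of each player at each state, and the sum of these numbers must stay within a budget. STRONG IMPLEMENTATION asks whether this can be done so that equilibria exist and all of them satisfy a temporal formula. OPT-SI asks for the least budget that suffices.

The classification in [7], retained in the journal version [8], lists STRONG IMPLEMENTATION as $\Sigma_2^P$-complete for GR(1). It lists OPT-SI as $\mathrm{FP}^{\Sigma_2^P}$-complete for GR(1) and FPSPACE-complete for LTL. This paper sharpens the first result and corrects the other two, for the same static subsidy schemes.

First, for GR(1) and every fixed number of players, we lower the bound for STRONG IMPLEMENTATION from $\Sigma_2^P$ to NP. This is tight even for one player. The $\Sigma_2^P$-hardness argument of [7] uses two players, so it cannot be correct unless NP = coNP. We give a proof for the case where the number of players is part of the input.

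Second, we remove the given budget. In the finite-memory model of [7], deciding whether *some* budget suffices is equivalent to $\mathrm{H10}(\mathbb Q)$, the problem of whether an integer polynomial has a rational zero. Hardness holds for two players, zero initial weights and GR(1) specifications. Unconditionally, the optimal budget can have exponentially many digits. Recent preprints [14, 2] prove that $\mathrm{H10}(\mathbb Q)$ is undecidable, from which it follows that the optimal budget has no computable bound. Only Corollary 14(b) relies on those preprints.

Third, we show that the problem becomes decidable when strategies may use infinite memory, and that the optimal budget is then doubly exponential in the worst case. Table 1 collects the results.

| Players | Given budget (either model) | Some budget, finite memory | Some budget, unrestricted |
|---|---|---|---|
| $n=1$ | NP-complete (Thm. 7) | NP-complete (Prop. 9) | NP-complete (Prop. 9) |
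| fixed $n\ge2$ | NP-complete (Thm. 7) | equivalent to $\mathrm{H10}(\mathbb Q)$ (Thm. 13) | $\exists\mathbb R$-complete (Thm. 16) |
| $n$ in the input | $\Sigma_2^P$-complete (Thm. 8) | equivalent to $\mathrm{H10}(\mathbb Q)$ (Thm. 13) | decidable, $\exists\mathbb R$-hard (Thms. 15, 16) |

*Table 1: Strong implementation of GR(1) specifications.*

## 2 Preliminaries

**Specifications.** We use LTL with its standard semantics. A GR(1) formula has the form $\bigwedge_l\mathbf{GF}\psi_l\to\bigwedge_j\mathbf{GF}\theta_j$, where the $\psi_l$ and $\theta_j$ are propositional.

**Games.** An *arena* has players $1,\dots,n$, a finite set $\mathrm{St}$ of labelled states, an initial state $s_0$, finite non-empty action sets $\mathrm{Ac}_i(s)$, and a transition function $\mathrm{tr}$. A *move* $(s,\vec a)$ is a state with a profile of actions available there, and it leads to $\mathrm{tr}(s,\vec a)$. A *path* is an infinite sequence of consecutive moves.

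A *game* adds weights $w_i:\mathrm{St}\to\mathbb Z$. The payoff $\mathrm{pay}_i(\pi)$ is the limit inferior of the averages of $w_i$ along $\pi$. In proofs we also allow real weights. Inputs list all moves explicitly and write numbers in binary, and $L$ denotes the input length.

**Strategies and equilibria.** Strategies are deterministic and observe all past actions. In the *finite-memory model*, which is that of [7], they are finite transducers. In the *unrestricted model* they are arbitrary functions of the history. An *equilibrium* is a strategy profile from which no player can gain by a unilateral change. Statements that name no model hold in both.

Let $\mathrm{pun}_i(s)$ be the value at $s$ of the zero-sum game for $\mathrm{pay}_i$ in which, at each step, the other players choose their actions and then $i$ replies. Both sides have memoryless strategies that are optimal from every state [4]. Put
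$$\mathrm{Dev}_i(s,\vec a)=\{\mathrm{tr}(s,(\vec a_{-i},a')):a'\in\mathrm{Ac}_i(s)\}.$$

**Theorem 1** ([17, 7]). *A path $\pi$ from $s_0$ is an equilibrium outcome in the unrestricted model if and only if $\mathrm{pay}_i(\pi)\ge\mathrm{pun}_i(s')$ for every player $i$, every move $(s,\vec a)$ of $\pi$ and every $s'\in\mathrm{Dev}_i(s,\vec a)$. The equilibrium outcomes in the finite-memory model are the ultimately periodic paths with this property.*

**Walks and frequencies.** Vectors are compared coordinatewise. For a function $u$ on states, $u(X)$ is its sum over a set or a closed walk $X$, with repeated visits counted. The *frequency vector* of a finite walk records the fraction of time spent at each state. The *limit vectors* of a path are the accumulation points of the frequency vectors of its prefixes. Thus $\mathrm{pay}_i(\pi)$ is the minimum of $w_i\cdot x$ over the limit vectors $x$ of $\pi$. For a graph $Z$, let $F(Z)$ be the convex hull of the frequency vectors of its simple cycles. The following fact is standard.

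**Lemma 2.** *If a path eventually stays in $Z$, its limit vectors lie in $F(Z)$. If $Z$ is strongly connected, every $x\in F(Z)$ is the only limit vector of some path in $Z$ that uses every edge infinitely often.*

*Proof.* Each prefix decomposes into simple cycles of $Z$ and a remainder of bounded length, which gives the first claim. For the second, let $x$ be a convex combination of the frequency vectors of cycles $C_j$, with coefficients $\alpha_j$. In round $h=1,2,\dots$, follow a fixed closed walk through all edges, inserting $\lfloor h\alpha_j/|C_j|\rfloor$ turns of each $C_j$. The visit counts in round $h$ are $hx+O(1)$. ∎

## 3 From Given Budgets to Optimal Budgets

A *subsidy scheme* $\kappa$ assigns a number $\kappa_i(s)\in\mathbb N$ to every player and state, at cost $\mathrm{cost}(\kappa)=\sum_{i,s}\kappa_i(s)$. A weight function on an arena *implements* $\varphi$ if it has an equilibrium and all its equilibrium outcomes satisfy $\varphi$. A scheme implements $\varphi$ if $w+\kappa$ does.

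**Definition 3** (STRONG IMPLEMENTATION). Given a game, a formula $\varphi$ and a budget $\beta\in\mathbb N$:

> Does some scheme of cost at most $\beta$ implement $\varphi$?

**Definition 4** (FEASIBLE-SI and OPT-SI). Given a game and a formula $\varphi$:

> Does some scheme implement $\varphi$ (FEASIBLE-SI)? If so, what is the least cost of one (OPT-SI)?

Multiplying all weights by a positive number, or adding a constant to them, preserves equilibria. Hence *an instance is feasible if and only if some rational weight function on its arena implements $\varphi$*. Such a function with $b$-bit entries yields a scheme of cost at most $2^{\mathrm{poly}(b,L)}$.

Our upper bounds for FEASIBLE-SI use the following description, proved in Appendix A.

**Proposition 5.** *Given an arena and an LTL formula $\varphi$, the following can be computed.*

*(a) A representation of the set $B_\varphi$ of real weight functions that have an unrestricted equilibrium satisfying $\varphi$, as a finite union of closed sets*
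$$K=\{w:\ \exists x\in F\ \ \forall i\ \ \forall c\in Q_i\quad w_i\cdot x\ge w_i\cdot c\}.\tag{1}$$
*Here $F\subseteq\mathbb R^{\mathrm{St}}$ is a polytope and each $Q_i$ is finite. The vertices of $F$ and the elements of $Q_i$ are rational vectors with $\mathrm{poly}(L)$ bits.*

*(b) A semialgebraic set $B^\circ_\varphi$, defined over $\mathbb Q$, whose rational points are the rational weight functions that have a finite-memory equilibrium satisfying $\varphi$.*

## 4 Strong Implementation: Given Budgets

We first need a path-finding routine. Its recursion is that of Kosaraju and Sullivan [11].

**Lemma 6.** *Given a graph with vertex weights in $\mathbb Q^n$ and a list of vertex sets, one can decide in polynomial time whether some path has payoff vector $\ge0$ and visits every listed set infinitely often. The same holds for ultimately periodic paths.*

*Proof.* For arbitrary paths, consider each strongly connected component that meets every listed set. By Lemma 2, it suffices to test by linear programming for a non-zero circulation of weight $\ge0$ in it. Circulations are always non-negative.

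For ultimately periodic paths, we need a closed walk of weight $\ge0$ that meets every set. With one linear program per edge, find the set $Z$ of edges used by some circulation of weight $\ge0$. Every suitable walk lies in $Z$, so reject if $Z$ is empty. Otherwise, adding and scaling the solutions gives an integer circulation of weight $\ge0$ with support exactly $Z$. If $Z$ is connected, an Euler tour shows that the answer is positive precisely when $Z$ meets every set. If not, recurse on the components of $Z$. Their vertex sets are disjoint and smaller, so there are linearly many calls. ∎

For a GR(1) formula, consider the following procedure.

1. Guess $\kappa$ of cost at most $\beta$, and memoryless strategies for both sides of the $n$ punishment games with weights $w+\kappa$.
2. Compute the best-reply values against these strategies with Karp's cycle-mean algorithm [10]. Reject unless the two values agree at every state of every punishment game. They then equal $\mathrm{pun}_i$.
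3. For each $z\in\prod_i\mathrm{pun}_i(\mathrm{St})$, keep the moves such that $\mathrm{pun}_i\le z_i$ on their set $\mathrm{Dev}_i$, for all $i$. Let $G[z]$ be the part reachable from $s_0$ by these moves.
4. Accept if some $G[z]$ has a path with payoff vector $\ge z$, and no $G[z]$ has such a path violating $\varphi$. In the finite-memory model, consider only ultimately periodic paths.

**Theorem 7.** *For every fixed $n\ge1$, STRONG IMPLEMENTATION with $n$ players and GR(1) specifications is NP-complete.*

*Proof.* The procedure is correct by Theorem 1, and it examines at most $|\mathrm{St}|^n$ vectors $z$. A path violates $\varphi$ exactly when it visits every $\psi_l$ infinitely often and eventually avoids some $\theta_j$. So step 4 consists of calls to Lemma 6 with weights $w+\kappa-z$, made on $G[z]$ and, for each $j$, on $G[z]$ without its $\theta_j$-states. This proves membership.

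For hardness, we reduce from Hamiltonicity of a strongly connected digraph $(U,E)$. Subdivide each edge by a new state, let player 1 control all moves, and set all weights to $0$. Any further players have a single action. Take $\varphi=\bigwedge_{v\in U}\mathbf{GF}v$ and $\beta=|U|$.

Paying $1$ on the edge states of a Hamiltonian cycle makes it the only optimal simple cycle, which implements $\varphi$ by Lemma 2. Conversely, under any scheme some equilibrium eventually repeats a simple cycle. If the scheme implements $\varphi$, this cycle is Hamiltonian. ∎

**Theorem 8.** *When the number of players is part of the input, STRONG IMPLEMENTATION with GR(1) specifications is $\Sigma_2^P$-complete. It is hard already for turn-based games and the fixed formula $\mathbf{GF}\,\mathit{out}$.*

*Proof.* For membership, quantify $z$ existentially in the first half of step 4 and universally in the second.

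For hardness, take a sentence $\exists x_1\dots x_p\,\forall y_1\dots y_q\,\neg\chi$, with $\chi$ in CNF and $p,q\ge1$. The game has one player for each literal, and a *selector*. At a *gate* for literal $\ell$, player $\ell$ either continues or exits to a common sink $\mathit{out}$. Initially the selector picks one of the following tracks.

- Track $j$, for $j\le p$, consists of a gate for $x_j$ followed by a gate for $\neg x_j$.
- On the clause track, the selector picks a literal of each clause in turn, and play passes a gate for that literal.

All tracks end in a ring controlled by the selector. It has states $\rho_1,\dots,\rho_q$, and from $\rho_j$ play goes through a state $[y_j]$ or $[\neg y_j]$ to $\rho_{j+1}$, cyclically. Each $y$-literal $\ell$ has weight $2q$ at $[\ell]$ and $1$ at $\mathit{out}$. All other weights are $0$, and $\beta=p$.

Suppose that $\chi(x^*,\cdot)$ is unsatisfiable. Pay $1$ at $\mathit{out}$ to each $x$-literal that is false under $x^*$. Taking track 1 and exiting at once is an equilibrium outcome. An equilibrium that reaches the ring passes no gate of a paid player, so it uses the clause track. Each $y$-literal whose gate it passes must receive at least $1$, whereas the payoffs of $y_j$ and $\neg y_j$ sum to at most $1$. The selected literals are therefore consistent and satisfy $\chi(x^*,\cdot)$, which is impossible. So the scheme implements $\mathbf{GF}\,\mathit{out}$.

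Conversely, let $\kappa$ implement the formula at cost at most $p$. Suppose that neither $x_j$ nor $\neg x_j$ is paid. Then there is a violating equilibrium: nobody ever exits, and the selector takes track $j$ and plays optimally in the ring. Hence exactly one player in each such pair is paid, and nobody else is. Let $x^*$ make the unpaid $x$-literals true.

If $\chi(x^*,y^*)$ held, the selector could pick true literals on the clause track and in the ring, with nobody ever exiting. Every gate owner on this path would receive exactly its exit payoff, so this would be a violating equilibrium. Thus $\chi(x^*,\cdot)$ is unsatisfiable. ∎

For one player, removing the budget does not change the complexity.

**Proposition 9.** *Every feasible one-player instance has optimal budget at most $2^{\mathrm{poly}(L)}$. One-player FEASIBLE-SI with GR(1) specifications is NP-complete.*

*Proof.* Let $Z$ be the reachable part of the arena, and let $w$ implement $\varphi$. A strategy is an equilibrium exactly when all limit vectors of its outcome maximise $w$ over $F(Z)$. Take a maximising vertex $x$ of $F(Z)$. Consider the inequalities $w'\cdot(x-c)\ge1$, where $c\ne x$ ranges over the frequency vectors of simple cycles of $Z$. This system is feasible, so by Cramer's rule it has a solution with polynomially many bits.

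The equilibria for $w'$ form a non-empty subset of those for $w$, so $w'$ implements $\varphi$. Membership in NP now follows from Theorem 7. The reduction given there also proves hardness, since its converse direction does not use the budget. ∎

## 5 Optimal Budgets: Finite-Memory Strategies

A principal without a budget can override any weights that a reduction supplies. All constraints must therefore come from the arena and the formula. We build one family of arenas, to be used in both strategy models.

### 5.1 Consent Arenas

Let $V$ be a set of $\nu\ge4$ states. Construct a graph $H$ as follows.

1. For every $(v,v')\in V^2$, including $v=v'$, add $\nu$ paths $v\to m\to m'\to v'$ with fresh states $m,m'$. Each such pair $m\to m'$ is a *link*.
2. Arrange the elements of $V$ and the links in a cyclic order. Join each to the next through a fresh pair $d\to d'$, called a *spacer*. This gives a simple cycle $D$ through all states so far. Let $M=D\setminus V$.
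3. Add a loop at every state of $M$, and all edges between spacer states.
4. Add an initial state $t$, with edges to and from every other state.

Let $\delta(s)$ be the successor of $s$ on $D$, and let $\delta(t)$ be any state of $D$. In the *consent arena*, two players each name a state. If at $s$ they name the same successor of $s$ in $H$, play moves there. Otherwise it moves to $\delta(s)$. States are labelled by their names, and all initial weights are $0$. For $n>2$, add players with a single action.

A *test* is a set of states. A family $\mathcal S$ of tests defines the GR(1) formula
$$\varphi_{\mathcal S}=\mathbf{GF}\neg M\ \to\ \bigwedge_{S\in\mathcal S}\mathbf{GF}\neg S,$$
where a set stands for the disjunction of its members.

We normalise weights $w:\mathrm{St}\to\mathbb Q^2$ to $u=w-w(D)/|D|$, so that $u(D)=0$. Say that $u$ *fails* a test $S$ if some path within $S$ visits $S\setminus M$ infinitely often and has payoff vector $\ge0$. In the finite-memory model the path must be ultimately periodic. Failure then means that some closed walk in $S$, not contained in $M$, has weight $\ge0$. If $u$ does not fail $S$, it *passes* $S$.

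**Lemma 10.** *A normalised weight function implements $\varphi_{\mathcal S}$ if and only if it passes every test in $\mathcal S$.*

*Proof.* Either player alone can force play along $D$ by always naming $\delta(s)$. Hence all punishment values are $0$. By Theorem 1, the equilibrium outcomes are the paths, ultimately periodic if required, with payoff vector $\ge0$. Following $\delta$ gives one. Since every state is reachable from $t$, an outcome violating $\varphi_{\mathcal S}$ exists exactly when some test is failed. ∎

A *circuit* is a non-empty cyclic sequence of distinct elements of $V$. Its *arcs* are its consecutive pairs. A *lift* of a circuit is a cycle of $H$ obtained by choosing a link for each arc. For a set $\mathcal C$ of circuits, $[\mathcal C]$ denotes the set of states on all their lifts. Call $\mathcal C$ *clean* if the arcs of its members form no other circuit. Pairwise disjoint circuits form a clean set, and so do two circuits with exactly one common element.

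**Lemma 11.** *If $\mathcal C$ is clean and $m\in M$, every simple cycle within $[\mathcal C]\cup\{m\}$ is a loop in $M$ or a lift of a member of $\mathcal C$.*

*Proof.* Suppose that $m\notin[\mathcal C]$. If $m$ is the first state of a link or spacer, it is its own only successor in the set. If it is the second state, it is its own only predecessor. So the only simple cycle through $m$ is its loop. Within $[\mathcal C]$, all edges other than loops come from step 1, because the remaining edges touch a spacer or $t$. Cleanness finishes the proof. ∎

The *basic tests* are the sets $M\cup\{v\}$ for $v\in V$. The *tests of $\mathcal C$* are the sets $[\mathcal C]\cup\{m,t\}$ for $m\in M$. All of these induce strongly connected graphs. For a basic test, this holds because $v$ and every link lie between two spacers.

The principal could try to pass a test by making its links very unattractive. The parallel links limit this, as the next lemma shows.

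**Lemma 12.** *Let $\mathcal C\neq\varnothing$, and let $u$ pass the basic tests and the tests of $\mathcal C$. Then there is a non-zero $\lambda\in\mathbb R_{\ge0}^2$ such that $g=\lambda\cdot u$ satisfies*
$$g(m)\le0\quad(m\in M),\qquad g(V)\ge0,\qquad g(C)\le g(V)/\nu\quad(C\in\mathcal C).$$
*In the unrestricted model, the last inequality can be taken strict.*

*Proof.* Let $P\subseteq\mathbb R^2$ be the convex hull of the weights of all loops in $M$ and all lifts of members of $\mathcal C$. Any two of these cycles lie in a common test from the hypothesis. By moving in direction $(1,1)$, we see that every point of $P$ is dominated by a point on a segment between two such weights.

In the finite-memory model, $P$ misses $\mathbb R_{>0}^2$. Otherwise a non-negative integer combination of two cycles in a test $S$ would be strictly positive. Inserting many copies of it into a closed walk through all of $S$ would show that $u$ fails $S$. Separation now gives a non-zero $\lambda\ge0$ that is non-positive on $P$.

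In the unrestricted model, Lemma 2 shows in the same way that $P$ misses $\mathbb R_{\ge0}^2$. Strict separation gives $\lambda\ge0$ that is negative on $P$.

In both cases $g\le0$ on $M$, so $g(V)=-g(M)\ge0$. Each $C\in\mathcal C$ has $\nu$ lifts with pairwise disjoint links. Their $g$-weights sum to at least $\nu g(C)+g(M)=\nu g(C)-g(V)$. This sum is non-positive, and it is negative in the unrestricted model. ∎

### 5.2 Encoding Arithmetic

**Theorem 13.** *In the finite-memory model, for every fixed $n\ge2$, $\mathrm{H10}(\mathbb Q)$ reduces in polynomial time to FEASIBLE-SI with $n$ players, zero weights and GR(1) specifications. Conversely, in this model FEASIBLE-SI with LTL specifications and any number of players reduces computably to $\mathrm{H10}(\mathbb Q)$.*

*Proof.* **Upper bound.** By Proposition 5(b), an instance is feasible exactly when $B^\circ_\top\setminus B^\circ_{\neg\varphi}$ has a rational point. Real quantifier elimination describes this set by a disjunction of conjunctions of conditions $p=0$ and $p>0$, with integer polynomials $p$. Over $\mathbb Q$, the four-square theorem lets us replace $p>0$ by $p\cdot(y_1^2+\dots+y_4^2)=1$ with fresh unknowns. Sums of squares and products then combine all conditions into one equation.

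**Normal form.** From an integer polynomial $p$ we construct a system $E$ in variables $x_1,\dots,x_k$, with equations of the forms
$$x_a+x_b=x_c\quad(a\ne b),\qquad x_ax_b=x_c\quad(a\ne c).$$
For non-zero values, $x_1x_2=x_2$ says that $x_1=1$. Multiplication by $x_1$ then expresses equality, and provides the copies needed to meet the index conditions.

Follow a straight-line program for $p$, representing each value as a difference $y^+-y^-$ of two variables, with $1=2-1$. Add such pairs componentwise, negate by swapping, and multiply by forming $(y^+z^++y^-z^-,\ y^+z^-+y^-z^+)$. Finally, equate the two components of the output. A rational zero of $p$ gives a solution of $E$ in positive rationals. A solution of $E$ in non-zero rationals gives a rational zero of $p$.

**The instance.** Use the consent arena on $V=\{e_0,f_0,\dots,e_k,f_k,r\}$. Fix an order on $V$, so that every non-empty subset can be read as a circuit. Let $\mathcal P$ consist of the partitions $\{\{v\},V\setminus\{v\}\}$ for $v\in V$, and the partitions $\{X,Y,V\setminus(X\cup Y)\}$ for the following pairs.

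| For each | $X$ | $Y$ |
|---|---|---|
| $1\le j\le k$ | $\{e_j\}$ | $\{e_0\}$ |
| $1\le j\le k$ | $\{f_j\}$ | $\{f_0\}$ |
| $1\le j\le k$ | $\{e_j,f_j\}$ | $\{e_0,f_0\}$ |
| equation $x_a+x_b=x_c$ | $\{e_a,e_b,f_c\}$ | $\{e_0,f_0\}$ |
| equation $x_ax_b=x_c$ | $\{e_c,f_b\}$ | $\{e_a,f_0\}$ |

The family $\mathcal S$ consists of the basic tests, the tests of every partition in $\mathcal P$, and two *frame tests*. These are the sets $[\{\{e_0,f_0\},X\}]$ for $X=\{e_0\}$ and for $X=V\setminus\{e_0\}$. All sets of circuits used here are clean, and the instance has polynomial size.

**From weights to solutions.** Let a normalised rational $u$ pass all tests.

*Step 1: for each partition in $\mathcal P$, one line through the origin contains the weights of its blocks and of all states in $M$.* Take $g$ from Lemma 12. Summing over the at most three blocks gives $0\le g(V)\le3g(V)/\nu$, so $g(V)=g(M)=0$. The values of $g$ on the blocks, and on the states of $M$, are then non-positive and sum to zero. Hence they all vanish.

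*Step 2: $u$ vanishes on $M$.* Suppose that $u(m_0)\ne0$ for some $m_0\in M$. Step 1, applied to the partitions $\{\{v\},V\setminus\{v\}\}$, gives $u(s)=h(s)u(m_0)$ for all $s\in D$, with $h(s)\in\mathbb Q$.

For each $v\in V$, choose a lift $W_v$ of the one-element circuit $\{v\}$. The basic tests give $h(W_v)\ne0$. These lifts and the loops at the remaining states of $M$ partition $D$, and $h(D)=0$. So one of these cycles, say $W^-$, has $h(W^-)<0$. It lies in a basic test $S$, which also contains the loop at $m_0$.

Let $W$ be a closed walk through all of $S$. Since $h$ is rational and $h(m_0)=1$, there are integers $a>0$ and $b,c\ge0$ with
$$a\,h(W)+b\,h(W^-)+c\,h(m_0)=0.$$
The corresponding closed walk has weight $0$, so $u$ fails $S$, a contradiction.

Consequently $u(V)=0$, and every lift has the same weight as its circuit. The basic tests give $u(v)\ne0$ for all $v\in V$.

*Step 3: $\mathbf e=u(e_0)$ and $\mathbf f=u(f_0)$ are linearly independent.* Otherwise $\mathbf e+\mathbf f=\alpha\mathbf e$ with $\alpha\in\mathbb Q$. Take $X=\{e_0\}$ if $\alpha\le0$, and $X=V\setminus\{e_0\}$ if $\alpha>0$. Then $u(\{e_0,f_0\})+|\alpha|u(X)=0$. The two circuits share a state, so clearing denominators gives a closed walk of weight $0$ that fails a frame test.

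*Step 4: the equations hold.* By Step 1, the vectors $u(X)$ and $u(Y)$ are parallel in every row of the table. The first three rows give $u(e_j)=x_j\mathbf e$ and $u(f_j)=x_j\mathbf f$ for non-zero rationals $x_j$. The fourth says that $(x_a+x_b)\mathbf e+x_c\mathbf f$ is parallel to $\mathbf e+\mathbf f$. The fifth says that $x_c\mathbf e+x_b\mathbf f$ is parallel to $x_a\mathbf e+\mathbf f$. By Step 3, these are exactly the equations of $E$.

**From solutions to weights.** Take a positive rational solution, and put $x_0=1$, $\mathbf e=(1,-1)$ and $\mathbf f=(1,-2)$. Set $u(e_j)=x_j\mathbf e$ and $u(f_j)=x_j\mathbf f$, and choose $u(r)$ so that $u(V)=0$. Let $u$ vanish on $M$. Make $u(t)$ so negative that every simple cycle through $t$ has two negative coordinates.

For a non-empty proper subset $X$ of $V$, either $X$ or its complement avoids $r$. So $u(X)$ has one positive and one negative coordinate. Now let $W$ be a closed walk within a test and not contained in $M$. We use Lemma 11 to check that $u(W)\not\ge0$.

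- In a basic test, $u(W)$ is a positive multiple of $u(v)$.
- In a test of a partition, suppose that $W$ avoids $t$. Lifts of different blocks are disjoint, so $W$ consists of loops and lifts of a single block $X$. Then $u(W)$ is a positive multiple of $u(X)$.
- In a test of a partition, suppose that $W$ visits $t$. The block weights are parallel, so some strictly positive $\lambda$ is orthogonal to all of them. Decomposing $W$ into simple cycles gives $\lambda\cdot u(W)<0$.
- In a frame test, $u(W)=a(\mathbf e+\mathbf f)\pm b\,\mathbf e$, with $a,b\ge0$ not both zero. If $a>0$, the coordinates sum to $-a$. If $a=0$, they have opposite signs.

So $u$ implements $\varphi_{\mathcal S}$ by Lemma 10. ∎

**Corollary 14.** *Consider two-player games with GR(1) specifications in the finite-memory model.*

*(a) There are feasible instances of size $\mathrm{poly}(h)$ with optimal budget at least $2^{2^h}/\mathrm{poly}(h)$.*

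*(b) Given that $\mathrm{H10}(\mathbb Q)$ is undecidable [14, 2], so is FEASIBLE-SI, and no computable function of the input length bounds the optimal budget of feasible instances.*

*Proof.* For (a), let $E$ compute $x_j=2^{2^h}$ by repeated squaring. Let $\kappa$ be an implementing scheme and $u=\kappa-\kappa(D)/|D|$. Every non-zero entry of $u$ has absolute value between $1/|D|$ and $\mathrm{cost}(\kappa)$. Since $u(e_j)=x_ju(e_0)\ne0$, we get $\mathrm{cost}(\kappa)\ge x_j/|D|$.

For (b), undecidability follows from Theorem 13. A computable bound would let us decide FEASIBLE-SI by Theorem 7. ∎

Part (a) rules out membership of OPT-SI in $\mathrm{FP}^{\Sigma_2^P}$, because the answer is too long to write. Part (b) rules out FPSPACE as well.

## 6 Optimal Budgets: Unrestricted Strategies

In the last construction, switching between two blocks requires a visit to the costly state $t$. With infinite memory, the players can make these visits so rare that they cost nothing. In general, the existence of a violating equilibrium becomes a closed condition on the weights, and we show that this removes the difference between real and rational weights.

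We use two bounds from [1]. They concern integer polynomials in $k$ variables, of degree at most $d\ge2$, with $\tau$-bit coefficients. Neither depends on the number of polynomials.

- One block of existential quantifiers can be eliminated using polynomials of degree $d^{\mathrm{poly}(k)}$ with coefficients of $\tau d^{\mathrm{poly}(k)}$ bits.
- A non-empty set defined by strict inequalities has a rational point with $\tau d^{O(k)}$ bits per coordinate.

**Theorem 15.** *In the unrestricted model, with any number of players, an LTL instance is feasible if and only if some real weight function implements its formula. In that case the optimal budget is at most $2^{2^{\mathrm{poly}(L)}}$. In particular, FEASIBLE-SI is decidable and OPT-SI is computable.*

*Proof.* The implementing real weight functions form the set $B_\top\setminus B_{\neg\varphi}$. Take $w$ in this set. Choose a set $K\subseteq B_\top$ as in (1) that contains $w$, with witness $x\in F$. Let
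$$T_i=\{c\in Q_i:w_i\cdot c=w_i\cdot x\}.$$

Suppose that $T_i\ne\varnothing$ and that $x$ is outside the affine hull $\mathrm{aff}\,T_i$. Then some vector $y$ satisfies $y\cdot(x-c)=1$ for all $c\in T_i$. Replace $w_i$ by $w_i+\varepsilon y$. For small $\varepsilon>0$, all inequalities for player $i$ become strict, and $w$ stays outside the closed set $B_{\neg\varphi}$. We may therefore assume that $x\in\mathrm{aff}\,T_i$ whenever $T_i\ne\varnothing$.

Write $x$ as a convex combination, with positive coefficients, of at most $|\mathrm{St}|+1$ vertices $c_j$ of $F$. Let $\Lambda$ be the affine space of pairs $(w',\alpha)$ such that $\sum_j\alpha_j=1$ and, for each non-empty $T_i$,
$$x':=\sum_j\alpha_jc_j\in\mathrm{aff}\,T_i\qquad\text{and}\qquad w'_i\cdot c\text{ is the same for all }c\in T_i.$$
These conditions are linear and rational, and they imply the bilinear equalities $w'_i\cdot x'=w'_i\cdot c$ for $c\in T_i$.

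Let $O\subseteq\Lambda$ be the set where all $\alpha_j>0$, where $w'\notin B_{\neg\varphi}$, and where $w'_i\cdot x'>w'_i\cdot c$ for all $i$ and all $c\in Q_i\setminus T_i$. It is non-empty and open in $\Lambda$, so it has a rational point. Every point of $O$ has $w'\in K\setminus B_{\neg\varphi}$, so the instance is feasible. The converse implication is immediate.

For the size bound, Proposition 5(a) and Cramer's rule give an affine parametrisation of $\Lambda$ with $\mathrm{poly}(L)$ parameters and bits. Describe each polytope in (1) by its facets and its affine hull. Each set making up $B_{\neg\varphi}$ then has an existential definition with $\mathrm{poly}(L)$ variables, degree $2$ and coefficients of $\mathrm{poly}(L)$ bits. Eliminate quantifiers from each separately. This describes $O$ by signs of polynomials in the parameters, with degree and coefficient length $2^{\mathrm{poly}(L)}$.

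Being open, $O$ contains a point at which none of these polynomials vanishes, apart from those that vanish identically. The strict sign conditions at that point define a non-empty subset of $O$. This subset has a rational point with $2^{\mathrm{poly}(L)}$ bits, which gives the bound on the budget. Finally, Proposition 5(a) lets us test every scheme below the bound. ∎

For the lower bound we use point configurations. Deciding whether prescribed orientations, clockwise or counter-clockwise, of all triples are realised by points in the plane is $\exists\mathbb R$-complete [12, 15]. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. Moreover, some realisable prescriptions on $\nu$ points need coordinates of size $2^{2^{\Omega(\nu)}}$ in every integer realisation [6].

Both facts also hold for *sorted* realisations $p_1,\dots,p_\nu$, whose first coordinates must increase strictly. To see this, number the points $0,\dots,\nu$ so that all triples $(0,i,j)$ with $0<i<j$ are counter-clockwise. Such a numbering exists if the prescription is realisable, and it can be found in polynomial time. A projective map sending point $0$ to vertical infinity gives a sorted realisation of the other points. Conversely, a sorted realisation can be perturbed and scaled to be integral. If its coordinates are bounded by $B$, adding the point $(0,2B^2+1)$ realises the original prescription.

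**Theorem 16.** *In the unrestricted model, for every fixed $n\ge2$, FEASIBLE-SI with $n$ players and GR(1) specifications is $\exists\mathbb R$-complete. There are feasible such instances of size $\mathrm{poly}(\nu)$ with optimal budget $2^{2^{\Omega(\nu)}}$.*

*Proof.* **Membership.** A problem is in $\exists\mathbb R$ if its positive instances have real certificates verifiable in polynomial time on a real RAM [5]. By Theorem 15, we may guess a real weight function $w$ in place of $w+\kappa$ in the procedure of Section 4. Steps 2 and 3 use only arithmetic and comparisons.

Step 4 concerns polynomially many strongly connected components. By Lemma 2, a suitable path in a component is certified by a circulation. Its absence is certified by a vector $\lambda\ge0$ such that every cycle of the component has negative weight under $\lambda\cdot(w-z)$. Karp's algorithm checks this.

**The instance.** Given a prescription on $\nu\ge4$ points, use the consent arena on $V=\{1,\dots,\nu\}$. For $i\ne j$, let $C_{ij}$ be the circuit $(i,i+1,\dots,j-1)$, with indices modulo $\nu$. For each $i<j<k$, list the pairs
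$$\{C_{ij},C_{ik}\},\quad\{C_{ji},C_{ki}\},\quad\{C_{jk},C_{ik}\},\quad\{C_{kj},C_{ki}\}.\tag{2}$$
Also list $\{C_{ij},C_{ki}\}$ if $(i,j,k)$ is to be counter-clockwise, and $\{C_{jk},C_{ki}\}$ otherwise.

In each pair, the two cyclic intervals are disjoint, or nested with a common first or last element. So each pair is clean. Let $\mathcal S$ consist of the basic tests and the tests of all listed pairs.

**From weights to points.** Let a normalised $u$ pass all tests. Put $\bar u(v)=u(v)-u(V)/\nu$ and $p_j=\sum_{i<j}\bar u(i)$. Since $\bar u(V)=0$, we have $\bar u(C_{ij})=p_j-p_i$. For each listed pair, Lemma 12 gives $\lambda\ge0$ such that both of its circuits $C$ satisfy
$$\lambda\cdot\bar u(C)=g(C)-|C|\,g(V)/\nu<0.$$
So the segment between their $\bar u$-weights misses $\mathbb R^2_{\ge0}$.

In particular, neither $p_j-p_i$ nor its negative is $\ge0$, so its coordinates are non-zero and of opposite signs. Suppose that two such vectors $a,b$ have first coordinates of opposite signs. Their segment then meets the vertical axis, so either it or its negative meets $\mathbb R^2_{\ge0}$. The pairs (2) therefore put $p_j-p_i$, $p_k-p_j$ and $p_k-p_i$ in one quadrant. Hence all $p_j-p_i$ with $i<j$ lie in one quadrant. After exchanging the two coordinates if necessary, their signs are $(+,-)$, and the points are sorted.

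For vectors $a,b$ with signs $(+,-)$, the segment from $a$ to $-b$ meets the vertical axis at a positive multiple of $(0,\mathrm{slope}(a)-\mathrm{slope}(b))$. Thus the fifth pair listed for $(i,j,k)$ forces
$$\mathrm{slope}(p_j-p_i)<\mathrm{slope}(p_k-p_i)\quad\text{or}\quad\mathrm{slope}(p_k-p_j)<\mathrm{slope}(p_k-p_i),$$
respectively. This is the prescribed orientation.

If $u$ comes from a scheme $\kappa$, then $\bar u(v)=\kappa(v)-\kappa(V)/\nu$. The points $\nu p_j$ are then integral, with coordinates bounded by $\nu\,\mathrm{cost}(\kappa)$. This gives the lower bound on the budget.

**From points to weights.** Take a sorted rational realisation, and shear it vertically so that all slopes are negative. For each listed pair, some strictly positive $\lambda$ is negative on both difference vectors. For the pairs (2), this holds because the two vectors have a negative coordinate in the same position. For the fifth pair, take $\lambda=(-\sigma,1)$ with $\sigma$ strictly between the two slopes.

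For a small rational $\varepsilon>0$, define
$$u(m)=-\varepsilon(1,1)\quad(m\in M),\qquad u(i)=p_{i+1}-p_i+\frac{\varepsilon|M|}{\nu}(1,1)\quad(i\in V),$$
with indices modulo $\nu$, and make both coordinates of $u(t)$ sufficiently negative. Then $u(D)=0$. By Lemma 11, every simple cycle in a test of a listed pair has negative weight under the corresponding $\lambda\cdot u$. In a basic test, one coordinate of $u$ is negative at every state. By Lemma 2 all tests are passed, and Lemma 10 applies. ∎

## 7 Conclusions & Related and Future Work

**Given budgets vs. optimal budgets – connections with equilibrium design.** The model, STRONG IMPLEMENTATION and OPT-SI are due to [7]. The upper bounds for OPT-SI given there search below an exponential bound on the optimal budget, carried over from weak implementation. Our results show that such a bound holds for one player and fails from two players on, in both strategy models. Later work adds social welfare constraints [8] and history-dependent incentives [9, 13]. Our lower bounds need neither extension.

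**Design vs. verification – connections with mean-payoff games.** Theorem 1 and the enumeration of threshold vectors go back to Ummels and Wojtczak [17]. Encoding satisfiability by players who can leave a path is a standard device in this area, as in [17, 3]. Theorem 8 adds the tracks that force the principal to choose an assignment. Velner [19] connected $\mathrm{H10}(\mathbb Q)$ to finite-memory synthesis in zero-sum games with combinations of mean-payoff objectives. There the weights are given and the strategy is unknown. Here the weights are unknown, and the equilibrium question for any fixed weights is decidable.

**Weights vs. point configurations – connections with discrete geometry.** Expressing arithmetic by incidences and parallels is von Staudt's idea. It underlies Mnëv's universality theorem [12] and Sturmfels' equivalence between rational realisability and $\mathrm{H10}(\mathbb Q)$ [16]. The role of the consent arena is to impose such constraints on a principal who controls every weight, including those of the auxiliary states.

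**Future work.** The lower bounds of Sections 5 and 6 use concurrent moves and formulae that grow with the instance. We do not know whether they persist for turn-based games or for a single Büchi condition. In the unrestricted model, the exact complexity of FEASIBLE-SI also remains open for LTL and for an unbounded number of players.

## A Proofs

**Proof of Proposition 5.** Take a nondeterministic Büchi automaton for $\varphi$ with $2^{O(|\varphi|)}$ states [18]. Form its product with the arena, labelling each edge by its move. Frequency vectors in the product are projected to $\mathbb R^{\mathrm{St}}$. A *pattern* consists of:

- a set $R$ of product edges;
- a non-empty strongly connected set $Z\subseteq R$ that contains an accepting vertex and is reachable within $R$ from an initial vertex;
- for each $i$, a memoryless strategy $\tau_i$ of the other players.

Given a pattern, let $F=F(Z)$, and let $\Delta_i$ be the union of the sets $\mathrm{Dev}_i$ over the moves in $R$. Let $Q_i$ consist of the frequency vectors of the simple arena cycles that $i$ can reach from $\Delta_i$, and follow, against $\tau_i$. For all real weights,
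$$\max_{c\in Q_i}w_i\cdot c\ \ge\ \max_{s\in\Delta_i}\mathrm{pun}_i(s),\tag{3}$$
with equality when $\tau_i$ is optimal.

Define $K$ by (1). It is closed because $F$ is compact. Simple cycles in the product have length at most $2^{O(L)}$, which gives the bounds on bit size.

*(a)* Given an equilibrium outcome $\pi\models\varphi$, take an accepting path over it in the product. Let $R$ be the edges that it uses and $Z$ those that it uses infinitely often, and choose optimal strategies $\tau_i$. Any limit vector $x$ of $\pi$ lies in $F$ and satisfies $w_i\cdot x\ge\mathrm{pay}_i(\pi)$. Theorem 1 and equality in (3) give $w\in K$.

Conversely, let $w\in K$ with witness $x$. Reach $Z$ within $R$, and continue with the path that Lemma 2 provides for $x$. The resulting path satisfies $\varphi$ and has payoffs $w_i\cdot x$. By (3) and Theorem 1, it is an equilibrium outcome.

*(b)* Define $K^\circ$ as in (1), but let $x$ range over the frequency vectors of real circulations on $Z$ that have total flow $1$ and are positive on every edge. Let $B^\circ_\varphi$ be the union of these semialgebraic sets over all patterns.

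An ultimately periodic outcome satisfying $\varphi$ has an ultimately periodic accepting path over it. The edge frequencies of that path form such a circulation, so $w\in K^\circ$ as in (a).

Conversely, let $w\in K^\circ$ be rational. The conditions on the circulation are linear equations and weak or strict linear inequalities with rational coefficients, so they have a rational solution. Scale it to integers and take an Euler tour, which uses every edge of $Z$. Reaching this tour within $R$ and repeating it gives an ultimately periodic path satisfying $\varphi$. By (3) and Theorem 1, it is a finite-memory equilibrium outcome. ∎
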